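# Discrete Hypergraph Matching With a Global Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yan, Li, Li, and Cao showed that their adaptive discrete solver for hypergraph matching reaches a fixed assignment under a no-tie assumption. They left open how far this assignment is from the global optimum. This paper adds such a bound to the convergence theorem, for a variant of the solver with a computed starting point and restarts. Fix the order $m$ and $\varepsilon>0$. For every nonnegative super-symmetric affinity tensor on two sets of $n$ nodes, the variant reaches a discrete fixed point in deterministic polynomial time, with a score within a factor $n^{m/2-1/3+\varepsilon}$ of the optimum. No assumption on ties is needed. The original solver can lose a factor of order $n^{m-1}$. Under the Hypergraph Dense versus Random conjecture, no polynomial-time method attains $n^{m/2-1/2-\varepsilon}$, so the new exponent is conditionally optimal up to $1/6$ for every order. The result is theoretical, since the degree of the polynomial running time is very large.**

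***Index Terms*—Approximation algorithms, convergence, higher-order assignment, hypergraph matching.**

## I. Introduction

Matching two hypergraphs means choosing a one-to-one map between their nodes that maximizes the total affinity of corresponding hyperedges. The model is used in computer vision because relations among three or more points can express geometric invariants that pairs cannot. For hyperedges of order $m$, the task is to maximize a polynomial of degree $m$ over the $n\times n$ permutation matrices.

Yan *et al.* [1] treat this problem by a sequence of linear assignments. Their solver, hyper adaptive discrete gradient assignment (HADGA), escapes cycles by adding tensors whose score is constant on permutations. Their main result [1, Th. 2] states that, in the absence of ties, suitable additions make the iteration converge to a fixed assignment and leave the optima unchanged.

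### A. Motivation for an Error Bound

Convergence alone says little about the answer. A large enough diagonal addition makes every permutation a fixed point. Even with no addition, the iteration can stop at an $O(n^{1-m})$ fraction of the optimum (Theorem 1). The lack of a bound relative to the global optimum is named as a limitation in [1, Sec. III-E] and as an open question in [1, Sec. V].

### B. Outline of the Method

The method first builds polynomially many subsets of the support of the tensor. Each is obtained by restricting one coordinate of an earlier subset to the values it takes in another. We prove that this family contains a nested chain along which the whole support and its optimal part shrink at linked rates. An average over the chain yields partial matchings of high score for their size. These are packed into a permutation, from which an adaptive gradient assignment reaches a fixed point with no loss of score.

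### C. Contribution

1) For every fixed order and every nonnegative tensor, we obtain a fixed point in polynomial time, without the no-tie assumption, and with approximation ratio $n^{m/2-1/3+\varepsilon}$ (Theorem 2). The ratio is the main contribution. The convergence argument is elementary.
2) For $m\ge3$, the best previous exponent we know for general nonnegative tensors is $m-1$. For third-order matching, the ratio thus improves from $n^2$ to $n^{7/6+\varepsilon}$.
3) Under a conjecture of Chlamtáč, Dinitz, and Makarychev [17], the exponent cannot be smaller than $m/2-1/2$ (Theorem 3). The remaining gap of $1/6$ is not closed here.

## II. Related Work

A method has *ratio* $r$ if its score is always at least $1/r$ times the optimum. Table I lists the closest results.

**TABLE I. Guarantees for matching of fixed order $m$**

| Method | Tensors | Guarantee |
|---|---|---|
| HADGA [1] | no ties | fixed point; may lose a factor $n^{m-1}/2^m$ |
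| Block coordinate ascent [4], [5] | $m=3$ | monotone ascent, finite termination |
| Enumeration and linear assignment | nonnegative | ratio $n^{m-1}$ |
| Moments [7] | product form | largest absolute score estimated within $\varepsilon n^{m/2}$ |
| This paper | nonnegative | fixed point and ratio $n^{m/2-1/3+\varepsilon}$ |

### A. Matching by Iterated Linear Assignment

The integer projected fixed point method [3] and the solvers of [1], [2] solve one linear assignment per step. For third-order tensors, Nguyen *et al.* [4], [5] obtain monotone ascent and finite termination. They add a term that is constant on assignments and restart from the best current assignment. Our final stage borrows both devices. A related shift is used for tensor eigenvectors in [6]. These works give no worst-case ratio.

### B. Matching With an Approximation Ratio

Enumerating $m-1$ correspondences and completing each choice by a linear assignment gives ratio $n^{m-1}$. Better bounds are known for affinities of the *product form* $A_{i_1\dots i_m}B_{a_1\dots a_m}$. Barvinok [7] estimates their largest absolute score within $\varepsilon n^{m/2}$, allowing either sign. For nonnegative product forms with $m=2$, the ratio $O(\sqrt n)$ is known [8]. The affinities in [1] need not have product form.

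### C. Other Related Problems

For constraint satisfaction with $n$ variables and $q$ labels, Charikar, Hajiaghayi, and Karloff [9] obtain ratio $O((nq)^{1/3})$ at arity two. At fixed arity $m$, the general bounds are $O(q^{m-1})$ and $O(q^{m-1}/\log q)$ [10], [11]. Stronger results hold for dense instances [12].

The densest $k$-subgraph problem [13] has a cardinality constraint in place of the matching constraints. On $N$ vertices it admits ratio $N^{1/4+\varepsilon}$ by the log-density method of Bhaskara *et al.* [14]. For hypergraphs, [15] obtains an exponent of about $0.698$ when $m=3$, and [16] obtains $(m-1)/2-1/(2m)$ in general. Our comparison of logarithmic sizes under neighborhood restrictions follows the idea of [14]. Greedy accumulation of dense pieces is also standard in this literature.

### D. Open Issues

The convergent solvers above have no global bound. The bounds with exponent below $m-1$ require product form, order two, density, or different constraints. We address general nonnegative tensors under both row and column constraints.

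## III. Main Method and Theory

We first fix notation and show the defect of the original solver. We then give the algorithms and the main theorem, whose proof is in the Appendix.

### A. Formulation for $m$-Order Matching

Write $[n]=\{1,\dots,n\}$. A *pair* $v=(i,a)\in[n]^2$ has row $i$ and column $a$. Two distinct pairs *conflict* if they share a row or a column. A *matching* is a set of pairs with no conflict. Let $\Pi\subset\{0,1\}^{n^2}$ be the set of vectorized permutation matrices.

The affinity tensor $\mathbf H\ne0$ has a rational entry $H_e\ge0$ for each $m$-tuple of pairs $e=(e_1,\dots,e_m)$. It is super-symmetric, that is, invariant under reordering $e$. Put

$$F(\mathbf x_1,\dots,\mathbf x_m)=\sum_e H_e\prod_{j=1}^m(\mathbf x_j)_{e_j},\qquad f(\mathbf x)=F(\mathbf x,\dots,\mathbf x),\qquad \mathrm{OPT}=\max_{\mathbf x\in\Pi}f(\mathbf x).$$

Completing a matching to a permutation cannot lower its score. Node sets of unequal size are handled by padding with zero affinities.

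Let $V$ be the set of pairs occurring in a nonzero entry, and let $N=|V|\le n^2$. A tuple is *consistent* if no two of its coordinates conflict. Repeated coordinates are allowed, so affinities of lower order are included.

Let $H_d(\mathbf g)$ be a maximizer of $\langle\mathbf g,\mathbf x\rangle$ over $\Pi$, computed by the Hungarian method with any fixed rule for ties. The iteration of [1] is

$$\mathbf x_k=H_d(\mathbf H\otimes_1\mathbf x_{k+1-m}\cdots\otimes_{m-1}\mathbf x_{k-1}),\tag{1}$$

where $\otimes_j$ contracts the $j$th index. Following [1], $\mathbf H^{(m)}$ is the tensor equal to one when all $m$ indices agree and zero otherwise. Its score is $n$ on every permutation.

### B. Short Note on the Original Solver

HADGA starts with all earlier iterates equal to the uniform vector $\mathbf 1/n^2$. It modifies the tensor only after detecting a cycle.

***Theorem 1:*** For all $m,n\ge2$, there is a nonnegative super-symmetric tensor on which HADGA converges to a point of score at most $2^mn^{1-m}\,\mathrm{OPT}$.

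*Proof:* Take $\mathbf a,\mathbf b\in\Pi$ with disjoint supports, and set

$$\mathbf c=\mathbf 1-\mathbf a+\mathbf b,\qquad \mathbf H=\mathbf a^{\otimes m}+n^{1-m}\mathbf c^{\otimes m}.$$

The uniform vector has inner products $1/n$ with $\mathbf a$ and $1$ with $\mathbf c$. The first input to $H_d$ is therefore $n^{1-m}(\mathbf 1+\mathbf b)$, whose unique maximizer is $\mathbf b$. Since $\langle\mathbf a,\mathbf b\rangle=0$, each later input is a positive multiple of $\mathbf c$, whose unique maximizer is again $\mathbf b$. No tie or cycle occurs. Finally, $f(\mathbf b)=2^mn$ and $f(\mathbf a)=n^m$. ∎

### C. Proposed $m$-Order Algorithms

Fix $0<\varepsilon\le1$ and set

$$\rho=\frac m4-\frac16,\qquad T=\Big\lceil\frac{4(m+1)}\varepsilon\Big\rceil,\qquad R=(4mT^2+1)^T,$$

$$B=\lfloor m\log_2N\rfloor+1,\qquad C=12mB^{3m+1}.$$

Here $T$ and $R$ are constants, while $B$ and $C$ are polylogarithmic in $N$. Choose $N_0=N_0(m,\varepsilon)\ge2$ so that every $N\ge N_0$ satisfies

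$$\log_NC\le\frac1{8T^2},\qquad 2^{2m^2+m+5}\,m(B+1)\,C^{2m+4}\le N^{\varepsilon/2}.\tag{2}$$

For $D,D'\subseteq V^m$, define the projection and the restriction

$$\pi_jD=\{e_j:e\in D\},\qquad D|_jD'=\{e\in D:e_j\in\pi_jD'\}.$$

***Definition 1:*** Consider the $3m$ maps sending $e$ to $e_j$, to the row of $e_j$, and to the column of $e_j$. A nonempty set $D\subseteq V^m$ is *uniform* if, for each of these maps, its nonempty fibers in $D$ have sizes within a factor $C$ of one another.

Lemma 1 gives a deterministic procedure that splits any subset of $V^m$ into at most $C$ uniform sets. We call these its *parts*.

***Definition 2:*** For nonempty $E\subseteq V^m$, let $\mathcal F_0(E)$ consist of the parts of $E$ and all one-element subsets of $E$. Obtain $\mathcal F_{r+1}(E)$ from $\mathcal F_r(E)$ by adding the parts of $D|_jD'$ for all $D,D'\in\mathcal F_r(E)$ and $j\in[m]$.

A set $S$ of pairs is a bipartite graph on rows and columns. If its maximum degree is $\Delta$, König's edge-coloring theorem splits it into $\Delta$ matchings in polynomial time. Given $s\ge1$, cut each of them into nonempty sets of size $s$, with at most one smaller set. We call the resulting matchings the *$s$-pieces* of $S$. There are at most $\Delta+|S|/s$ of them.

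***Definition 3:*** A *box* is a tuple $M=(M_1,\dots,M_m)$ of matchings. For $K\in[N]^m$, its value and cost are

$$\mathrm{val}_E(M)=|E\cap(M_1\times\dots\times M_m)|,\qquad \mathrm{cost}_K(M)=\max_j\frac{|M_j|}{K_j}.$$

The list $\mathcal L(E)$ consists of all boxes in which each $M_j$ is an $s_j$-piece of $\pi_jD$, for some $D\in\mathcal F_R(E)$ and $(s_1,\dots,s_m)\in[N]^m$.

Let $w$ be the largest entry of $\mathbf H$ on a consistent tuple. For $0\le\ell\le B$, let $E^{(\ell)}$ be the set of consistent tuples with $2^{-\ell-1}w<H_e\le2^{-\ell}w$.

---
**Algorithm 1** Nested restriction

1. If $w=0$, return any permutation. If $N<N_0$, find an optimum by trying all subsets of $V$, and return it.
2. For each $\ell\in\{0,\dots,B\}$ and each $K\in[N]^m$:
   - (a) Set $E=E^{(\ell)}$ and $U_1=\dots=U_m=\emptyset$.
   - (b) While $E\ne\emptyset$, do the following. Choose $M\in\mathcal L(E)$ maximizing $\mathrm{val}_E(M)/\mathrm{cost}_K(M)$. Add $M_j$ to $U_j$ for each $j$. Delete every $e\in E$ such that, for some $j$, the row or the column of $e_j$ is used by $M_j$.
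   - (c) Merge $U_1,\dots,U_m$ by Lemma 6, applied to $E^{(\ell)}$. Complete the result to a permutation and record it.
3. Return the recorded permutation $\mathbf x_0$ of highest score.

---
**Algorithm 2** Adaptive gradient assignment with restarts

1. Input: $\mathbf H$, $\mathbf x_0\in\Pi$, and an integer $k_{\max}\ge1$. Set $\lambda=0$ and $\omega=\max_eH_e$.
2. Set $\mathbf x_{1-m},\dots,\mathbf x_{-1}$ equal to $\mathbf x_0$.
3. For $k=1,\dots,k_{\max}$, compute $\mathbf x_k$ by (1) with the tensor $\mathbf H+\lambda\mathbf H^{(m)}$. As soon as $\mathbf x_{k+1-m}=\dots=\mathbf x_k$, return $\mathbf x^*=\mathbf x_k$ and $\lambda$.
4. Replace $\mathbf x_0$ by a maximizer of $f$ among $\mathbf x_0,\dots,\mathbf x_{k_{\max}}$. Set $\lambda=\max(2\lambda,\omega)$ and go to step 2.

---

***Theorem 2:*** Fix $m\ge2$ and $0<\varepsilon\le1$. Let $\mathbf H\ne0$ be a super-symmetric tensor of order $m$ with nonnegative rational entries. Algorithm 1 runs in deterministic polynomial time. Started from its output, Algorithm 2 stops within $k_{\max}((m-1)\log_2n+3)$ Hungarian steps, for any rule for ties. Its output has the following properties.

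1) The permutation $\mathbf x^*$ is a fixed point of (1) for the tensor $\mathbf H+\lambda\mathbf H^{(m)}$.
2) This tensor has the same optimal permutations as $\mathbf H$.
3) The original score satisfies

$$f(\mathbf x^*)\ \ge\ N^{-(m/4-1/6+\varepsilon)}\,\mathrm{OPT}\ \ge\ n^{-(m/2-1/3+2\varepsilon)}\,\mathrm{OPT}.$$

Properties 1) and 2) are the conclusions of [1, Th. 2]. Property 3) is the added error bound. Its first form shows that the guarantee improves when there are few candidate correspondences.

### D. Second- and Third-Order Cases

For $m=2$, the exponent of $N$ is $1/3$, as in [9], and we claim no improvement at that order. For $m=3$, it is $7/12$, which gives ratio $n^{7/6+\varepsilon}$ after renaming $\varepsilon$. Each further order costs a factor $\sqrt n$, compared with a factor $n$ for enumeration.

### E. Other Discussion

Theorem 2 also applies when each node chooses a label independently.

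***Corollary 1:*** Fix $m\ge2$ and $\varepsilon>0$. Consider $n$ variables with $q$ labels each, and explicitly given nonnegative payoffs that each depend on at most $m$ variables. The total payoff can be maximized within ratio $(nq)^{m/4-1/6+\varepsilon}$ in deterministic polynomial time.

*Proof:* Represent label $a$ of variable $i$ by a pair in row $i$ with a column of its own, and pad with empty rows. Matchings among these $nq$ pairs are exactly the partial labelings. Enter each payoff at the corresponding tuple, repeating coordinates if necessary, and symmetrize. Apply Theorem 2 and complete the labeling arbitrarily. ∎

## IV. Lower Bound and Discussion

### A. Hardness Assumption

We use the following case of the Hypergraph Dense versus Random conjecture [17, Conj. 1.5], read as applying to randomized algorithms. It is not used in Theorem 2.

***Assumption 1:*** Fix $m\ge2$ and $0<\beta<(m-1)/2$. No randomized polynomial-time algorithm distinguishes, with high probability, between these two kinds of $m$-uniform hypergraph on $n^2$ vertices:

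- *Random:* each hyperedge is present independently with probability $n^{1-m}$.
- *Dense:* the hypergraph is arbitrary, except that some $n$ vertices span at least $n^{1+\beta}/m$ hyperedges.

### B. Result and Discussion

The reduction is a version of the usual random embedding of a densest subgraph instance into a labeling problem [9], [12].

***Theorem 3:*** Under Assumption 1, for fixed $m\ge2$ and $0<\varepsilon<1/2$, no polynomial-time algorithm attains ratio $n^{(m-1)/2-\varepsilon}$ for matching of order $m$, even on tensors with entries in $\{0,1\}$.

*Proof:* Take $\beta=(m-1)/2-\varepsilon/2$. Identify the vertices with $[n]^2$ by a uniformly random bijection, and let $\mathbf H$ be the adjacency tensor. The score of a permutation is $m!$ times the number of hyperedges spanned by its $n$ pairs.

In the random case, the number of hyperedges in a fixed $n$-set is binomial with mean at most $n$. For large $n$, it reaches $u=3n\log_2n$ with probability at most $(\mathrm en/u)^u\le2^{-u}$. There are at most $n^{2n}$ such sets. With high probability, all of them span fewer than $u$ hyperedges.

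In the dense case, let $S$ be the dense set. Keep each vertex of $S$ that conflicts with no other vertex of $S$. The kept vertices form a matching. The vertices of a fixed hyperedge in $S$ get distinct rows and columns with probability $1-o(1)$. The other vertices of $S$ then avoid these rows and columns with probability at least

$$\Big(1-\frac{2mn}{n^2-n}\Big)^n=\mathrm e^{-2m}-o(1).$$

For large $n$, the expected fraction of hyperedges kept is thus at least $c=\mathrm e^{-2m}/2$. This fraction lies in $[0,1]$, so it is at least $c/2$ with probability at least $c/2$.

Repeat with $n$ independent bijections. With high probability, the assumed algorithm then finds an $n$-set spanning $\Omega(n^{1+\varepsilon/2})$ hyperedges. This exceeds $u$ for large $n$, so the two cases are distinguished. ∎

The gap between Theorems 2 and 3 arises in inequality (8) of the Appendix, which allows different coordinates to shrink at different stages. If all its variables were equal, its left side would be at most $(m-1)/4$, matching Theorem 3. We do not know whether this loss can be avoided.

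The bound on the running time of Algorithm 1 is $N^{O(m2^R)}$, apart from arithmetic on the input. It is therefore not proposed as a practical solver, and no experiments are reported.

## V. Conclusion

For nonnegative tensors of any fixed order, a computed start and a restart rule give adaptive discrete matching a polynomial running time and a global error bound. The ratio $n^{m/2-1/3+\varepsilon}$ is optimal up to a factor $n^{1/6+O(\varepsilon)}$ under Assumption 1. It remains open to close this gap and to obtain the guarantee at a practical cost.

## Appendix

*Proof of Theorem 2:* We use six lemmas. In them, $E$ plays the role of a known set of tuples and $P\subseteq E$ that of its unknown optimal part. Lemma 1 provides uniform sets. Lemmas 2 and 3 are the core of the argument: they construct the chain and select a good member of it. Lemma 4 turns that member into a box, and Lemmas 5 and 6 assemble a matching. The lemmas assume $N\ge N_0$.

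The first lemma is a form of the uniform partition theorem of Alon *et al.* [18]. We include a proof.

***Lemma 1:*** Every subset of $V^m$ can be split into at most $C$ uniform sets in deterministic polynomial time.

*Proof:* Let $Q\neq\emptyset$ be the set not yet assigned to a part. For $e\in Q$ and each map $\phi$ of Definition 1, record the integer part of $\log_2$ of the size of the fiber through $e$ in $Q$. There are at most $B^{3m}$ possible records. Let $(a_\phi)$ be a most frequent one and let $Q'$ be its class. Then $|Q'|\ge|Q|/B^{3m}$, and at most $|Q|2^{-a_\phi}$ fibers of $\phi$ meet $Q'$.

While some $\phi$ has a nonempty fiber in the current $Q'$ of size less than $2^{a_\phi}/(6mB^{3m})$, delete that fiber from $Q'$. Each fiber is deleted at most once, so at most $|Q|/(2B^{3m})$ tuples are deleted in total. The remaining set has size at least $|Q|/(2B^{3m})$. Its nonempty $\phi$-fibers have sizes between $2^{a_\phi}/(6mB^{3m})$ and $2^{a_\phi+1}$, so it is uniform.

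Make this set a part, remove it from $Q$, and repeat. The number of rounds is at most $2B^{3m}\ln(N^m)+1\le C$. ∎

In a uniform set $D$, each nonempty fiber is within a factor $C$ of the average size. Hence, for $S\subseteq\pi_jD$,

$$\frac1C\,\frac{|S|}{|\pi_jD|}\ \le\ \frac{|\{e\in D:e_j\in S\}|}{|D|}\ \le\ C\,\frac{|S|}{|\pi_jD|}.\tag{3}$$

To *clean* nonempty sets $P'\subseteq E'$, choose a part $E''$ of $E'$ containing the most tuples of $P'$. Then choose a largest part $P''$ of $P'\cap E''$. Both sets are uniform, $P''\subseteq E''$, and $|P''|\ge|P'|/C^2$.

Put $\theta_t=t/T$ and $\eta=1/T^2$. For nonempty sets $P_t\subseteq E_t$, write

$$g_t=\log_N|P_t|,\quad h_t=\log_N|E_t|,\quad g_t^j=\log_N|\pi_jP_t|,\quad h_t^j=\log_N|\pi_jE_t|.$$

***Lemma 2:*** Let $\emptyset\ne P\subseteq E\subseteq V^m$. There are sets $E_0\supseteq\dots\supseteq E_T$ in $\mathcal F_R(E)$ and uniform sets $P_0\supseteq\dots\supseteq P_T$ such that $P_t\subseteq P\cap E_t$, $|P_0|\ge|P|/C^2$, $|P_T|=|E_T|=1$, and

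$$g_{t-1}-g_t\le\theta_t\,(h_{t-1}-h_t)\qquad(1\le t\le T),\tag{4}$$

$$g^j_t-g^j_{t+1}\ge\theta_t\,(h^j_t-h^j_{t+1})-\eta\qquad(0\le t<T,\ j\in[m]).\tag{5}$$

*Proof:* We improve a chain repeatedly, using a lexicographic potential in the manner of iterated regularity arguments [19].

Clean $P\subseteq E$, and use the resulting two sets at every level $0,\dots,T-1$. At level $T$, let both sets consist of one tuple of $P_{T-1}$. All requirements except possibly (5) now hold. Indeed, (4) reads $0\le0$ for $t<T$, and it reads $g_{T-1}\le h_{T-1}$ for $t=T$.

Define $\Phi_t=g_t-\theta_th_t\in[-m,m]$. Put $\gamma=\log_NC$, so that $\gamma\le\eta/8$ by (2).

Suppose that (5) fails for some $t$ and $j$. Then $t\ge1$, because $\theta_0=0$ and the sets are nested. Let

$$E'=E_t|_jE_{t+1},\qquad P'=P_t|_jP_{t+1}.$$

We have $P_{t+1}\subseteq P'\subseteq E'$. Since $E_t$ and $P_t$ are uniform, (3) gives

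$$\log_N|E'|\le h_t-(h^j_t-h^j_{t+1})+\gamma,\qquad \log_N|P'|\ge g_t-(g^j_t-g^j_{t+1})-\gamma.$$

Clean $P'\subseteq E'$ to obtain $P''\subseteq E''$. The failure of (5) implies

$$\log_N|P''|-\theta_t\log_N|E''|\ >\ \Phi_t+\eta-4\gamma\ \ge\ \Phi_t+\eta/2.$$

Replace each of the levels $t,\dots,T-1$ by $(P'',E'')$. Replace both sets at level $T$ by one tuple of $P''$.

The sets remain nested, and the levels with index below $t$ are unchanged. Condition (4) at index $t$ says $\Phi_t\ge g_{t-1}-\theta_th_{t-1}$, so it is preserved. At larger indices it holds for the same reason as initially.

Each update increases the integer vector $(\lfloor2\Phi_s/\eta\rfloor)_{s=1}^{T-1}$ lexicographically. Each entry has at most $4mT^2+1$ possible values. Hence (5) holds after fewer than $R$ updates. By induction and Definition 2, every $E_s$ belongs to $\mathcal F_r(E)$ after $r$ updates. ∎

The set $P$ guides the choices in this proof, but the family $\mathcal F_R(E)$ is computed without it.

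***Lemma 3:*** For the chain of Lemma 2, some $t<T$ satisfies

$$h_t-\sum_{j=1}^m(h^j_t-g^j_t)+\min_j\,(g^j_0-g^j_t)\ \ge\ g_0-\rho-\varepsilon/2.\tag{6}$$

*Proof:* We average the left side over $t=0,\dots,T-1$. All logarithmic sizes vanish at level $T$. Summing (4) therefore gives

$$g_0\le\sum_{t=1}^T\theta_t(h_{t-1}-h_t)=\frac1T\sum_{t=0}^{T-1}h_t.\tag{7}$$

Let $b^j_s=h^j_s-h^j_{s+1}\ge0$. For each $j$, these numbers sum to $h^j_0\le1$. Define independent random variables $\xi_1,\dots,\xi_m$ as follows. For $1\le s<T$, the variable $\xi_j$ equals $\theta_s$ with probability $b^j_s$. It equals $0$ with the remaining probability, which is at least $b^j_0$. Put $\xi_-=\min_j\xi_j$ and $\xi_+=\max_j\xi_j$.

Sum (5) over the indices $s\ge t$ and use $T\eta=1/T$. This gives

$$h^j_t-g^j_t\le\sum_{s\ge t}(1-\theta_s)b^j_s+\frac1T\le\mathbb E\big[(1-\xi_j)\,\mathbb 1\{\xi_j\ge\theta_t\}\big]+\frac1T.$$

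Summing over $s<t$ instead gives, for every $j$,

$$g^j_0-g^j_t\ge\mathbb E\big[\xi_j\,\mathbb 1\{\xi_j<\theta_t\}\big]-\frac1T\ge\mathbb E\big[\xi_-\,\mathbb 1\{\xi_+<\theta_t\}\big]-\frac1T.$$

For any $\xi\in\{\theta_0,\dots,\theta_{T-1}\}$, the fraction of indices $t<T$ with $\theta_t\le\xi$ is $\xi+1/T$. With (7), it follows that the average of the left side of (6) is at least

$$g_0-\mathbb E\Big[\sum_j\xi_j(1-\xi_j)-\xi_-(1-\xi_+)\Big]-\frac{2(m+1)}T.$$

Since $2(m+1)/T\le\varepsilon/2$, it suffices to prove the pointwise bound

$$\sum_j\xi_j(1-\xi_j)-\xi_-(1-\xi_+)\ \le\ \frac{m-2}4+\frac13=\rho.\tag{8}$$

As $m\ge2$, we can choose two distinct indices attaining $\xi_-$ and $\xi_+$. Each other index contributes at most $1/4$. Put $x=\xi_-$, $y=1-\xi_+$, and $z=x+y$. The remaining terms equal

$$x(1-x)+y(1-y)-xy=z-z^2+xy\le z-\tfrac34z^2\le\tfrac13.$$

This proves (8) and the lemma. ∎

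For the next two lemmas, put

$$\kappa=\frac{N^{-\rho-\varepsilon/2}}{2^mC^{2m+2}}.$$

***Lemma 4:*** Let $\emptyset\ne P\subseteq E\subseteq V^m$. Suppose that each $\pi_jP$ is a matching of size at most $K_j$. Then some $M\in\mathcal L(E)$ satisfies $\mathrm{val}_E(M)/\mathrm{cost}_K(M)\ge\kappa|P|$.

*Proof:* Take the chain of Lemma 2 and the index $t$ of Lemma 3. Set $S_j=\pi_jE_t$ and $s_j=|\pi_jP_t|$. The set $S_j$ contains a matching of size $s_j$, so it meets at least $s_j$ rows.

By uniformity, at most $C|E_t|/s_j$ tuples of $E_t$ have their $j$th coordinate in a given row. Also, each pair of $S_j$ is the $j$th coordinate of at least $|E_t|/(C|S_j|)$ tuples. A row thus contains at most $C^2|S_j|/s_j$ pairs of $S_j$. The same holds for columns. The number of $s_j$-pieces of $S_j$ is therefore at most

$$2C^2|S_j|/s_j=2C^2N^{h^j_t-g^j_t}.$$

The products of these pieces cover $E_t$. One of the corresponding boxes $M\in\mathcal L(E)$ hence has

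$$\mathrm{val}_E(M)\ge(2C^2)^{-m}N^{h_t-\sum_j(h^j_t-g^j_t)}.$$

Since $|M_j|\le s_j$ and $K_j\ge|\pi_jP_0|$, its cost is at most $N^{-\min_j(g^j_0-g^j_t)}$. Now use (6) and $N^{g_0}\ge|P|/C^2$. ∎

***Lemma 5:*** Step 2(b) of Algorithm 1 ends within $N$ rounds and produces matchings $U_1,\dots,U_m$. Suppose that $P\subseteq E^{(\ell)}$ is uniform and each $\pi_jP$ is a matching of size exactly $K_j$. Then

$$\mathrm{val}_{E^{(\ell)}}(U_1,\dots,U_m)\ge\frac{\kappa|P|}{8mC}.$$

*Proof:* In each round, $M_j$ is a nonempty matching contained in $\pi_jE$. By the earlier deletions, it avoids the rows and columns of $U_j$. Thus $U_j$ grows strictly and remains a matching. Tuples counted in a round are deleted in that round, so the final value is at least the sum of the values of the chosen boxes.

At most $2|M_j|$ pairs of the matching $\pi_jP$ lie in rows or columns used by $M_j$. By (3), a round therefore deletes at most

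$$\sum_j\frac{2C|M_j|}{K_j}\,|P|\le2mC\,\mathrm{cost}_K(M)\,|P|$$

tuples of $P$.

Consider the rounds that begin with $|P\cap E|\ge|P|/2$. Together they delete more than half of $P$, so their costs sum to at least $1/(4mC)$. In each of them, Lemma 4 applied to $P\cap E$ shows that the chosen box has value at least $\kappa|P|/2$ times its cost. Summing gives the claim. ∎

***Lemma 6:*** Let $E$ be a set of consistent tuples and let $U_1,\dots,U_m$ be matchings. In deterministic polynomial time one can find a matching $W$ with

$$|E\cap W^m|\ge2^{-2m^2}\,\mathrm{val}_E(U_1,\dots,U_m).$$

*Proof:* Each pair of $U=\bigcup_jU_j$ conflicts with at most $2(m-1)$ other pairs of $U$. Mark the pairs of $U$ independently with probability $1/2$. Let $W$ consist of the marked pairs that conflict with no marked pair. It is a matching.

A tuple of $E\cap U^m$ lies in $W^m$ exactly when its coordinates are marked and all pairs of $U$ conflicting with them are unmarked. These two sets of pairs are disjoint, by consistency. Their total size is at most $m+2m(m-1)\le2m^2$. The bound thus holds in expectation.

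Given any partial marking, the conditional probability of each such event is zero or an explicit power of $1/2$. Fix the marks one at a time so that the conditional expectation never decreases. ∎

We now finish the proof of Theorem 2.

*Running time of Algorithm 1.* We have $|\mathcal F_0|\le C+N^m$ and $|\mathcal F_{r+1}|\le2mC|\mathcal F_r|^2$. Thus $\mathcal F_R(E)$ and $\mathcal L(E)$ can be computed in time $N^{O(m2^R)}$, where $R$ is a constant. There are $(B+1)N^m$ choices of $(\ell,K)$, each with at most $N$ rounds.

*Score of the starting point.* The cases in step 1 are solved exactly, so assume $w>0$ and $N\ge N_0$. Let $W^*$ be the set of pairs of an optimal permutation. Every consistent tuple extends to a permutation, so $\mathrm{OPT}\ge w$.

Entries at most $2^{-B-1}w$ contribute at most $N^m2^{-B-1}w\le\mathrm{OPT}/2$ to the optimum. Hence, for some $\ell$, the set $Q=E^{(\ell)}\cap(W^*)^m$ satisfies

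$$2^{-\ell}w\,|Q|\ge\frac{\mathrm{OPT}}{2(B+1)}.$$

Let $P$ be a largest part of $Q$. It is uniform, $|P|\ge|Q|/C$, and its projections are matchings. Algorithm 1 tries this $\ell$ with $K_j=|\pi_jP|$. By Lemmas 5 and 6 and nonnegativity,

$$f(\mathbf x_0)\ge2^{-\ell-1}w\cdot2^{-2m^2}\cdot\frac{\kappa|Q|}{8mC^2}\ge\frac{N^{-\rho-\varepsilon/2}\,\mathrm{OPT}}{2^{2m^2+m+5}\,m(B+1)\,C^{2m+4}}\ge N^{-\rho-\varepsilon}\,\mathrm{OPT}.\tag{9}$$

The last inequality is (2).

*Algorithm 2 preserves the score.* Let $F_\lambda$ be the multilinear form of $\mathbf H+\lambda\mathbf H^{(m)}$. For $\mathbf x\in\Pi$ we have $F_\lambda(\mathbf x,\dots,\mathbf x)=f(\mathbf x)+\lambda n$, which proves property 2).

Within one run of step 3, put $A_k=F_\lambda(\mathbf x_{k+1-m},\dots,\mathbf x_k)$. The optimality of $\mathbf x_k$ and super-symmetry give

$$A_k\ge F_\lambda(\mathbf x_{k+1-m},\dots,\mathbf x_{k-1},\mathbf x_{k-m})=A_{k-1}.$$

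If the run returns $\mathbf x^*$ at step $k$, then

$$f(\mathbf x^*)+\lambda n=A_k\ge A_0=f(\mathbf x_0)+\lambda n.$$

Step 4 never lowers $f(\mathbf x_0)$. Together with (9) and $N\le n^2$, this proves property 3). The stopping test says that (1) maps $m-1$ copies of $\mathbf x^*$ to $\mathbf x^*$, which is property 1).

*Algorithm 2 terminates.* The first input to $H_d$ in a run is $\mathbf g+\lambda\mathbf x_0$, where $\mathbf g=\mathbf H\otimes_1\mathbf x_0\cdots\otimes_{m-1}\mathbf x_0$ has entries in $[0,n^{m-1}\omega]$. If $\mathbf y\in\Pi$ differs from $\mathbf x_0$ in $d\ge1$ rows, then

$$\langle\mathbf g+\lambda\mathbf x_0,\ \mathbf y-\mathbf x_0\rangle\le d\,(n^{m-1}\omega-\lambda).$$

Once $\lambda>n^{m-1}\omega$, we therefore get $\mathbf x_1=\mathbf x_0$, and the algorithm stops. The successive values of $\lambda$ are $0,\omega,2\omega,4\omega,\dots$. So there are at most $(m-1)\log_2n+3$ runs, each with at most $k_{\max}$ steps. ∎
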